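# Which Clocks Suffice for Online Optimization When the Whole State Can Be Perturbed?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Donmez, Raginsky and Singer gave a Hannan consistent algorithm for online optimization against an adversary that overwrites the player's stored distribution. It relies on two protections: perturbations are never consecutive, and the round index is error-free. We show that either protection can be given up but not both, and we determine what must remain of the second once the first is gone. The player's whole state may be overwritten $k$ times in $T$ rounds, and on each round it reads one symbol of a fixed sequence, its clock. We assume bounded losses, a Kullback–Leibler ball of comparators, and a mild nondegeneracy condition. For $k=o(T)$, Hannan consistency is attainable if and only if $k$ intervals, each spelling a word of positive upper density in the clock, can cover only $o(T)$ of the first $T$ rounds. For clocks that count periods, we also characterize the regular regret rates attainable under one overwrite. The least possible number of periods is of order $\log T$ for regret $O(\sqrt T)$, $\log\log T$ for regret $O(\sqrt{T\log T})$, and $\log^*T$ for regret $O(T^\alpha)$ with $1/2<\alpha<1$.

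**Index Terms—** Adversarial perturbations, doubling trick, Hannan consistency, lower bounds, online optimization, self-stabilization.

## I. INTRODUCTION

We study a repeated game in which a player draws a decision, Nature reveals a loss function, and an adversary occasionally overwrites what the player has stored. The player seeks small regret, that is, a cumulative loss close to that of the best fixed distribution in a comparison class.

Donmez, Raginsky and Singer [1] introduced this game, with computation on unreliable hardware as one motivation. Their Robust Weighted Average Algorithm mixes its two most recent distributions and is Hannan consistent under a growth condition on the number of perturbations. Two features of their model protect the player:

- Perturbations are not consecutive, so one of the two stored distributions is always intact.
- The round index cannot be perturbed. It sets the averaging parameter and, through the doubling trick, the learning rate and the reset times.

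Without perturbations the second feature is immaterial, because a player can count rounds itself. On unreliable hardware, however, the counter is one more stored value. We therefore ask how far these protections can be weakened.

If perturbations are not consecutive, no clock is needed (Proposition 1). Otherwise the adversary has a simple attack. A consistent player must become slow to react as it ages, so the adversary copies a state from the distant future into the present. The player cannot notice this as long as its clock displays a word that it will also display frequently later on.

Our first main result, Theorem 1, shows that in nondegenerate games with $o(T)$ overwrites, this attack is the only obstacle to Hannan consistency. The theorem covers every clock sequence. For two experts it gives, up to $o(T)$, the optimal regret among players that are consistent when unperturbed. It implies the following:

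- One overwrite defeats every periodic clock, and almost every path of a stationary ergodic signal.
- One overwrite also defeats unnumbered pulses at the doubling times $1,2,4,\dots$.
- Every clock over a finite alphabet is defeated by some budget $k=o(T)$.

Our second main result, Theorem 2, concerns clocks that display the number of the current period. It gives a necessary and sufficient condition for each regular regret rate under one overwrite. In particular, the rate $O(\sqrt T)$ is attainable exactly when the ratios of successive period starting times are bounded. Thus the doubling schedule of [1] has the fewest periods possible for this rate, up to a constant factor.

### A. Related Work

The perturbation model and the comparison class come from [1], where the round index is always available. Recovery from an arbitrary state is the subject of self-stabilization, introduced by Dijkstra [3].

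The closest technical work concerns regret on subintervals [4]. Kapralov and Panigrahy [5] trade responsiveness against an exponentially small long-run loss. Panigrahy and Popat [6] observe that regret $O(\sqrt{|I|})$ on all intervals $I$ is impossible. Daniely and Mansour [7] show that some interval has regret $\Omega(\sqrt{|I|\log T})$. Schlag and Zapechelnyuk [8] show that guarantees after every history require forgetting. For two experts and no clock, the failure of consistency can already be deduced from such bounds. Our contributions are the characterizations for nonconstant clocks and the algorithms that attain them.

Several tools are borrowed. Lemma 1(b) is a change-of-measure argument in the tradition of quickest detection [9]. Aggarwal [10, Theorem V.3] recently used such an argument to derive a hard interval from a full-horizon guarantee. Our version tilts the losses against the player's current mean decision, because with i.i.d. losses the player could outperform every comparator in a Kullback–Leibler ball. Algorithm 2 combines Page's cumulative sums [11] with the mixture over learning rates of Koolen and van Erven [12].

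### B. Organization of the Paper

Section II describes the game. Section III introduces clocks and two algorithms. Section IV proves the main theorems, and Section V applies them to particular clocks. Section VI concludes, and the appendices prove the auxiliary results.

## II. PROBLEM SETUP AND PRELIMINARIES

In this section we fix the game and recall the guarantee available without perturbations.

Let $\mathcal X$ be a decision set with a prior distribution $\pi$, and let $\mathcal L$ be a class of measurable losses $\ell:\mathcal X\to[0,1]$. Uniformly Lipschitz losses on a compact set, as in [1], take this form after shifting and scaling. We write $\ell(P)=\int\ell\,dP$. For a fixed $r>0$, the comparison class is
$$\mathcal P_r=\{P:\mathrm{KL}(P\|\pi)\le r\}.$$
On round $t$ the player draws $X_t\in\mathcal X$ and then observes $\ell_t\in\mathcal L$. Its expected regret against $P$ after $T$ rounds is $\sum_{t\le T}(\mathbb E\,\ell_t(X_t)-\ell_t(P))$.

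Throughout, we assume that the game is *nondegenerate*: there are a function $h$ with $h,1-h\in\mathcal L$ and comparators $P_0,P_1\in\mathcal P_r$ such that
$$\Delta:=h(P_1)-h(P_0)>0.$$
This holds whenever $h,1-h\in\mathcal L$ and $h$ is not $\pi$-almost surely constant. Indeed, take $P_0=\pi$ and let $P_1$ be a small exponential tilt of $\pi$ by $h$. A pair of opposite affine losses is a typical example. The *two-expert game* has $\mathcal X=\{0,1\}$, uniform $\pi$, $r=\ln2$ and $h(x)=x$, so that $\Delta=1$. Constants in asymptotic notation may depend on the game and the clock.

The Weighted Average Algorithm with learning rate $\eta$ has regret at most $r/\eta+\eta n/8$ over $n$ rounds [1], [2]. We run it with the doubling trick on an internal counter and call the result the *base learner*. It has an initial state $s_\star$ and a deterministic, time-invariant update $s\mapsto U(s,\ell)$. Started from $s_\star$, it has regret at most $c\sqrt n$ over $n$ rounds, for every $n$, where $c=c(r)$. By the Cauchy–Schwarz inequality, $M$ separate runs of total length at most $T$ have regret at most
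$$c\sqrt{MT}.\tag{1}$$

We also use the Donsker–Varadhan inequality: for bounded measurable $F$,
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F.\tag{2}$$

## III. ONLINE OPTIMIZATION WITH A RESTRICTED CLOCK

In this section we first make the player's access to time explicit. We then describe the algorithms that will match our lower bounds.

### A. Clock and Perturbation Framework

A *clock* is a sequence $\theta=(\theta_1,\theta_2,\dots)$ over a countable alphabet. A *player* has a state in an arbitrary measurable space and no other memory. On round $t$ it draws $X_t$ from a distribution determined by its state and $\theta_t$. It then draws its next state from a distribution determined by its state, $\theta_t$, $X_t$ and $\ell_t$. These two rules may be designed with full knowledge of the sequence $\theta$, but they depend on neither $t$ nor $T$. The clock $\theta_t=t$ permits all time-varying rules, while a constant clock permits only time-invariant ones.

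The adversary fixes at most $k$ rounds in advance. Just before each of them, it *overwrites* the player's state with a state of its choice, also fixed in advance. Let $R(T,k)$ be the supremum of the expected regret over these choices, over loss sequences, and over $P\in\mathcal P_r$. Allowing Nature to randomize independently of the player does not increase this supremum.

*Definition 1:* A player is *Hannan consistent with budget* $k(\cdot)$ if $R(T,k(T))=o(T)$.

For an interval $I$ of rounds, let $\theta[I]$ denote the word that the clock spells on $I$.

*Definition 2:* A finite word $w$ is *frequent* if
$$\limsup_{N\to\infty}\frac1N\,\#\{I\subseteq[1,N]:\theta[I]=w\}>0,$$
and it is *rare* otherwise. The *coverage* $C(T,k)$ is the largest total length of at most $k$ disjoint intervals in $[1,T]$ that spell frequent words.

Every contiguous subword of a frequent word is frequent.

Before studying overwrites of the whole state, we record that the first protection of [1] makes the second unnecessary.

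*Proposition 1:* Suppose that the player writes one value per round and can read its two most recent values. Suppose that at most $k$ writes are perturbed, no two of them consecutive. Then some time-invariant player has regret at most $c\sqrt{(k+1)T}+2k$ for all $T$ and $k$.

*Proof:* See Appendix A.

### B. Two Robust Algorithms

The first algorithm treats a rare word as evidence about the time, and uses it to limit the age of the base learner. Let $\tau(v)$ be the round on which the first occurrence of $v$ in $\theta$ ends, with $\tau(v)=\infty$ if $v$ never occurs. The algorithm needs to know $\tau$ and which words are rare; we make no claim about its computational cost.

> **Algorithm 1: Restarting on Rare Words**
>
> **Input:** A nondecreasing, unbounded, positive integer function $A$, with $A(\infty)=\infty$.
>
> **State:** A finite word $b$, an integer age $a\ge0$, and a base state $s$. Initially $b$ is empty and $(a,s)=(0,s_\star)$.
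>
> **On each round:**
> 1. Append the clock symbol to $b$.
> 2. If $b$ has a rare suffix, let $v$ be the shortest one. If also $a\ge A(\tau(v))$, *restart* by setting $(a,s)=(0,s_\star)$.
> 3. Play as the base learner in state $s$. On observing $\ell$, set $(a,s)\leftarrow(a+1,U(s,\ell))$.

The second algorithm is time-invariant. It accepts a long-run average regret of order $\varepsilon$ in exchange for recovering quickly from any state. For $\varepsilon\in(0,1]$, let
$$J=\max\{1,\lceil\log_2(1/\varepsilon)\rceil\},\qquad \eta_j=2^{-j},\qquad \phi_j=16^{\,j-J}.$$
Its state is a sequence $y=(y_j)_{j\ge1}$ of bounded nonnegative measurable functions on $\mathcal X$, of which only the first $J$ are used. Define
$$\Phi(v)=e^v-1-v,\qquad \Psi(y)=\sum_{j\le J}\phi_j\int\Phi(y_j)\,d\pi .$$

> **Algorithm 2: Weighted Cumulative Sums**
>
> **Input:** $\varepsilon\in(0,1]$. Initially $y=0$.
>
> **On each round:**
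> 1. If $\Psi(y)>1$, *clear* the state by setting $y=0$.
> 2. Draw from the distribution $p$ whose $\pi$-density is proportional to $\sum_{j\le J}\phi_j\eta_j(e^{y_j}-1)$. If this sum has integral zero, use $p=\pi$.
> 3. On observing $\ell$, set $y_j(x)\leftarrow\max\{0,\;y_j(x)+\eta_j(\ell(p)-\ell(x))-\eta_j^2\}$ for all $j\le J$ and $x\in\mathcal X$.

## IV. WORST-CASE REGRET ANALYSIS

In this section we characterize the clocks that permit Hannan consistency, and then turn to rates.

Fix a player and a word $w$ of length $L$. Let $D(w)$ be the supremum, over starting states and sequences of $L$ losses, of the expected regret against $P_1$ while the player reads $w$. For disjoint intervals $I_1,\dots,I_q\subseteq[1,T]$ with $q\le k$, we have
$$R(T,k)\ge\sum_{j=1}^qD(\theta[I_j]).\tag{3}$$
To see this, overwrite the state at the start of each interval and use losses that approach the supremum there. On all other rounds, choose between $h$ and $1-h$ by independent fair coins. Those rounds contribute zero expected regret.

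The following lemma bounds $D(w)$ in terms of how often $w$ occurs.

*Lemma 1:* Let a word $w$ of length $L$ have $\nu\ge1$ disjoint occurrences within $[1,N]$. For every player:

(a) $D(w)\ge\Delta L-2\cdot4^LR(N,0)/\nu$.

(b) If $L^{-1/2}\le\beta\le1/2$ and $\nu\sqrt L\ge R(N,0)\,e^{8L\beta^2/\Delta}$, then $D(w)\ge\Delta\beta L/2$.

*Proof:* See Appendix B.

We can now state the first main theorem.

*Theorem 1:* Fix a nondegenerate game and any clock.

(a) Every player with $R(T,0)=o(T)$ satisfies
$$R(T,k)\ge\Delta\,C(T,k)\qquad\text{for all }T\text{ and }k.$$

(b) For every budget $k(T)=o(T)$, some player satisfies $R(T,0)=o(T)$ and
$$R(T,k(T))\le C(T,k(T))+o(T).$$

Consequently, Hannan consistency with a budget $k(T)=o(T)$ is attainable if and only if $C(T,k(T))=o(T)$.

*Remark 1:* For two experts, the bounds agree up to $o(T)$. Part (a) places no restriction on the size of the state or on computation. It holds for randomized updates, although the adversary observes nothing.

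*Remark 2:* A player that keeps its last $m$ writes is a player in our sense; the algorithm of [1] has $m=2$. Its state can be overwritten by $m$ consecutive perturbed writes. Spend the first $m$ rounds of each interval on these writes, with fair-coin losses. The proof of (a) then shows that $k$ such bursts force regret at least $\Delta(C(T,k)-mk)$.

*Proof of Theorem 1:* For (a), let $w$ be a frequent word of length $L$. Any $n$ occurrences of $w$ include at least $n/L$ disjoint ones. Hence, along a sequence $N\to\infty$, Lemma 1(a) applies with $\nu/N$ bounded away from zero. Since $R(N,0)=o(N)$, we obtain $D(w)\ge\Delta L$. Now apply (3).

For (b), run Algorithm 1 with
$$A(t)=\Big\lceil\,\inf_{T\ge t}\sqrt{T/(k(T)+1)}\,\Big\rceil .$$
This function is nondecreasing and unbounded, and $k(T)A(T)=o(T)$.

Fix $T$ and an adversary with at most $k$ overwrites. Cut $[1,T]$ just before each overwrite, obtaining at most $k+1$ *stretches*. In a stretch beginning at $t'$, call round $t$ *blind* if $\theta[t',t]$ is frequent. The blind rounds form an initial segment of the stretch.

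On a round $t$ that is not blind, $b$ ends with the rare word $\theta[t',t]$, whatever the adversary wrote. The shortest rare suffix $v$ is therefore a suffix of $\theta[t',t]$. Thus $v$ has a true occurrence ending at $t$, and $A(\tau(v))\le A(T)$. We bound the regret in two parts.

*1) Rounds before recovery:* In each stretch that begins with an overwrite, discard all rounds before the first restart on a non-blind round. If there is no such restart, discard the whole stretch. After $A(T)$ non-blind rounds without a restart, the age is at least $A(T)$, so the next round restarts. Hence at most $C(T,k)+kA(T)$ rounds are discarded in total. Each contributes regret at most one.

In an initial stretch that does not begin with an overwrite, we discard nothing. There $b=\theta[1,t]$, so no restart occurs on a blind round.

*2) Remaining rounds:* These split into runs of the base learner from $s_\star$. At most $k+1$ runs are the last in their stretch. Every other run is followed by a restart on a non-blind round $t\le T$. Its length is then at least $A(\tau(v))$, for a rare word $v$ with an occurrence ending at $t$.

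Fix an integer $M\ge1$. Only finitely many words satisfy $A(\tau(v))<M$, since all of them occur in a fixed prefix of $\theta$. Let $Z_M(T)$ count the rounds up to $T$ on which an occurrence of a rare word from this finite set ends. Then $Z_M(T)=o(T)$. Apart from the last runs of stretches, at most $Z_M(T)$ runs are shorter than $M$. At most $T/M$ runs have length $M$ or more. The number of runs is therefore at most $k+1+B(T)$, where
$$B(T)=\inf_{M\ge1}\{T/M+Z_M(T)\}=o(T).$$
Note that $B$ does not depend on the adversary.

Combining the two parts with (1), we get
$$R(T,k)\le C(T,k)+kA(T)+c\sqrt{T\,(k+1+B(T))}.$$
Taking $k=0$ and $k=k(T)$ proves (b). The final assertion follows from (a), (b) and $R(T,0)\le R(T,k(T))$. ∎

### A. Regret Rates for Period Counters

A *period counter* has starting times $1=t_0<t_1<\cdots$ and displays $\theta_t=i$ for $t_i\le t<t_{i+1}$. The periods of the doubling trick are given by $t_i=2^i$. Every nonempty word is rare for such a clock, so consistency is attainable however long the periods are. The attainable rate does depend on their length.

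We call a positive function $f$ on the positive integers a *regular rate* if $f(1)=1$, the ratio $f(t)/t$ is nonincreasing and tends to zero, and
$$g(t):=f(t)^2/t$$
is nondecreasing. In particular, $g\ge1$, the function $f$ is increasing, and $f(2t)\le2f(t)$.

*Lemma 2:* From any starting state, and for every $\eta\ge\varepsilon$, the regret of Algorithm 2 over $n$ unperturbed rounds is at most
$$8(r+3)\Big(\eta n+\frac{1+\ln(\eta/\varepsilon)}{\eta}\Big).$$

*Proof:* See Appendix C.

*Theorem 2:* Fix a nondegenerate game, a period counter and a regular rate $f$. Some player satisfies $R(T,1)=O(f(T))$ if and only if there is a constant $K\ge0$ such that
$$\ln\frac{t_{i+1}}{\sqrt{t_i}\,f(t_{i+1})}\le K\,\frac{f(t_i)^2}{t_i}\qquad\text{for all }i.\tag{4}$$
When (4) holds, a single player satisfies, uniformly in $T$ and $k$,
$$R(T,k)=O\Big(\sqrt{(k+1)\big(f(T)^2+T\ln(k+1)\big)}\Big).\tag{5}$$

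*Proof:* We treat the two directions separately.

*1) Necessity:* Suppose that $R(T,1)\le\kappa f(T)$ for all $T$, with $\kappa\ge1$. Put $L=t_i$ and $N=t_{i+1}$. If $N<2L$, then the left side of (4) is at most $\frac12\ln2$, because $f(N)\ge\sqrt N$.

If $N\ge2L$, let $w$ consist of $L$ copies of the symbol $i$. It occurs on $[L,2L-1]$, and it has $\nu=\lfloor N/L\rfloor-1\ge N/(3L)$ disjoint occurrences within $[1,N]$. Set
$$\beta=\frac{6\kappa f(L)}{\Delta L}.$$
Then $\beta\ge L^{-1/2}$, and $\beta\le1/2$ for all large $i$. For such $i$, if the remaining hypothesis of Lemma 1(b) held, then (3) would give
$$R(2L,1)\ge3\kappa f(L)>\kappa f(2L),$$
a contradiction. Hence
$$\frac{N}{3\sqrt L}\le\nu\sqrt L<\kappa f(N)\exp\Big(\frac{288\kappa^2}{\Delta^3}\,g(L)\Big).$$
Taking logarithms proves (4) for all large $i$. Enlarging $K$ covers the finitely many other indices.

*2) Sufficiency:* Let $N_i$ be the least power of two with $N_i\ge t_{i+1}$. When the clock displays $i$, run Algorithm 2 with $\varepsilon=f(N_i)/N_i$. Call a maximal sequence of periods with the same value of $N_i$ a *phase*.

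Fix $T$ and $k$, and put $G=g(T)+\ln(k+1)\ge1$. Consider a phase that begins at $t_i\le T$. Let $N=N_i$ and $n=\min\{T,N\}$. Then $n\ge t_i$, and the phase has at most $n$ rounds in $[1,T]$. Since $\varepsilon\ge f(t_{i+1})/(2t_{i+1})$, condition (4) gives
$$\ln\frac1{\varepsilon\sqrt n}\le\ln2+Kg(t_i)\le(K+1)G.$$
Choose $\eta=\sqrt{(k+1)G/n}$. Then $\eta\ge f(n)/n\ge\varepsilon$, and
$$\ln\frac\eta\varepsilon=\frac12\ln\big((k+1)G\big)+\ln\frac1{\varepsilon\sqrt n}\le(K+2)G.$$
The overwrites cut the phase into at most $k+1$ pieces. Applying Lemma 2 to each piece bounds the regret of the phase by
$$8(r+3)(K+4)\sqrt{(k+1)Gn}.$$

Different phases have different powers of two as their values of $N$. Every phase that meets $[1,T]$, except possibly the last, has $N<2T$. The values of $\sqrt n$ therefore sum to at most $6\sqrt T$. This proves (5), and $k=1$ gives $R(T,1)=O(f(T))$. ∎

## V. EXAMPLES

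In this section we evaluate the two criteria for some natural clocks. The game is still assumed nondegenerate.

*Corollary 1:*

1. If every word occurring in $\theta$ is frequent, then every player with $R(T,0)=o(T)$ has $R(T,1)\ge\Delta T$ for all $T$. This covers constant clocks, periodic clocks, and almost every path of a stationary ergodic process.
2. Let $\theta$ be the indicator of a set of *pulses* of density zero. A budget $k(T)=o(T)$ permits Hannan consistency exactly when the $k(T)$ longest pulse-free runs in $[1,T]$ have total length $o(T)$. Pulses at the powers of two fail for $k=1$. Pulses at the squares suffice exactly when $k(T)=o(\sqrt T)$.
3. For every clock over a finite alphabet, some budget $k(T)=o(T)$ makes Hannan consistency impossible.
4. If every symbol has density zero, as for $\theta_t=t$, then every budget $k(T)=o(T)$ permits Hannan consistency.

*Proof:* In each case we compute the coverage and apply Theorem 1.

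In 1), $C(T,1)=T$. For a stationary ergodic process, almost surely every word that occurs has positive probability, since there are only countably many words. The ergodic theorem then gives each such word a positive density.

In 2), the frequent words are exactly the words without a pulse. For the powers of two, $C(T,1)\ge T/4-1$. For the squares, the complete pulse-free runs have lengths $2,4,6,\dots$, so $C(T,k)=\Theta(\min\{k\sqrt T,T\})$.

In 3), fix $L$ and cut $[1,T]$ into blocks of length $L$. There are finitely many rare words of this length, so only $o(T)$ blocks spell one. Hence there are $T_1<T_2<\cdots$ such that $C(T,\lfloor T/L\rfloor)\ge(1-1/L)T$ for all $T\ge T_L$. Put $k(T)=\lfloor T/L\rfloor$ for $T_L\le T<T_{L+1}$. Then $k(T)=o(T)$, while $C(T,k(T))/T\to1$.

In 4), $C(T,k)=0$. ∎

Proposition 1 and part 4) show that either protection of [1] suffices alone. Part 1) and Remark 2 show that without both, a single pair of consecutive perturbations defeats every player that keeps only its last two writes.

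*Corollary 2:* For period counters and one overwrite, the following conditions are necessary and sufficient. The last column gives the least possible order of the number of periods begun by time $T$, where $\log^*$ is the iterated logarithm.

| Regret $R(T,1)$ | Condition on the starting times | Number of periods |
|---|---|---|
| $O(\sqrt T)$ | $t_{i+1}=O(t_i)$ | $\log T$ |
| $O(\sqrt{T\log T})$ | $\log t_{i+1}=O(\log t_i)$ | $\log\log T$ |
| $O(T^\alpha)$, $\frac12<\alpha<1$ | $\log t_{i+1}=O(t_i^{2\alpha-1})$ | $\log^*T$ |

*Proof:* Substitute the regular rates $\sqrt t$, $\sqrt{t\ln(et)}$ and $t^\alpha$ into (4) to obtain the middle column. The fastest permitted schedules iterate $t\mapsto Kt$, $t\mapsto t^K$ and $t\mapsto\exp(Kt^{2\alpha-1})$, for a constant $K>1$. Counting the iterations needed to pass from a large constant to $T$ gives the last column. ∎

It matters that the periods are numbered. With unnumbered pulses of density zero, Theorem 1(a) shows that $R(T,1)=O(\sqrt T)$ forces every pulse-free run in $[1,T]$ to have length $O(\sqrt T)$. This takes $\Omega(\sqrt T)$ pulses, compared with $O(\log T)$ numbered periods.

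## VI. CONCLUSION

We have determined what a player must be told about time when its whole state can be overwritten. In nondegenerate games with a sublinear budget, Hannan consistency depends only on how much of the horizon can be covered by frequent words of the clock. For period counters and one overwrite, a single inequality decides which regular rates are attainable. It shows that the doubling schedule has the optimal order of sparsity for regret $O(\sqrt T)$, while slightly larger regret permits far fewer periods.

## APPENDIX A
## PROOF OF PROPOSITION 1

The written values $z_t$ are states of the base learner, with $z_0=z_1=s_\star$. On round $t$, the player *accepts* $z_t$ if it equals $U(z_{t-1},\ell)$ or $U(s_\star,\ell)$ for some $\ell\in\mathcal L$. It sets $s_t=z_t$ if it accepts, and $s_t=s_\star$ otherwise. It plays from $s_t$ and writes $z_{t+1}=U(s_t,\ell_t)$.

Since $s_t\in\{z_t,s_\star\}$, an unperturbed write is always accepted, and then $s_{t+1}=U(s_t,\ell_t)$. If $z_{t+1}$ is perturbed, then $z_t$ is not, so $s_t=z_t$. In that case $s_{t+1}$ is $s_\star$, $U(s_t,\ell')$ or $U(s_\star,\ell')$, for some fictitious loss $\ell'\in\mathcal L$.

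Thus the states $s_t$ come from at most $k+1$ runs of the base learner on at most $T$ losses in total. These are the true losses of the rounds with unperturbed writes, together with at most $k$ fictitious losses. By (1), the regret on them is at most $c\sqrt{(k+1)T}$. Deleting the fictitious terms adds at most $k$. Inserting the true terms of the perturbed rounds adds at most $k$ more. ∎

## APPENDIX B
## PROOF OF LEMMA 1

Let $u_i=h(P_i)$. Encode the loss $1-h$ by the sign $\sigma=+1$ and the loss $h$ by $\sigma=-1$. For a fixed sign sequence, let
$$x_t=x_t(\sigma_1,\dots,\sigma_{t-1})=\mathbb E\,h(X_t)$$
in the unperturbed game, where the expectation is over the player's randomness. The expected regret against $P_i$ on round $t$ is $\sigma_t(u_i-x_t)$.

Fix $\beta\in(0,1/2]$. Draw the signs sequentially, giving $\sigma_t$ conditional mean $\beta$ if $x_t\le u_0$ and $-\beta$ otherwise. Since $x_t$ depends only on earlier signs, this is a mixture of fixed loss sequences. Its expected regret against $P_0$ gives
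$$\beta\sum_{t\le N}\mathbb E|x_t-u_0|\le R(N,0).$$
By averaging, there are an occurrence $I$ of $w$ and a history $\sigma^\circ$ of the signs before $I$ such that
$$\mathbb E_QZ\le\frac{R(N,0)}{\beta\nu L},\qquad Z:=\frac1L\sum_{t\in I}|x_t-u_0|\in[0,1].\tag{6}$$
Here $Q$ is the conditional law of the signs in $I$ given $\sigma^\circ$, and $Z$ is a function of those signs.

Let $\mu$ be the law of the state at the start of $I$ after the history $\sigma^\circ$. Start the player from a draw of $\mu$ and let it read $w$. Its rules depend on time only through the clock. Hence, for every continuation of the signs, the expected values of $h$ at its decisions are exactly the numbers $x_t$, $t\in I$.

Let $Q_\gamma$ be the law of $L$ independent signs with mean $\gamma\in[0,1]$, drawn independently of the starting state. Averaging over $\mu$ and $Q_\gamma$, we get
$$D(w)\ge\gamma\sum_{t\in I}\mathbb E_{Q_\gamma}(u_1-x_t)\ge\gamma L\big(\Delta-\mathbb E_{Q_\gamma}Z\big).\tag{7}$$

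For (a), take $\beta=1/2$ and $\gamma=1$. The all-plus sequence has $Q$-probability at least $4^{-L}$, so $\mathbb E_{Q_1}Z\le4^L\,\mathbb E_QZ$. Combining (6) and (7) proves the claim.

For (b), take $\gamma=\beta$ and $\lambda=8L\beta^2/\Delta$. The chain rule gives
$$\mathrm{KL}(Q_\beta\|Q)\le L\beta\ln\frac{1+\beta}{1-\beta}\le3L\beta^2 .$$
By (6) and the hypotheses, $e^\lambda\,\mathbb E_QZ\le1/(\beta\sqrt L)\le1$. Convexity gives $e^{\lambda Z}\le1+e^\lambda Z$. Therefore (2) yields
$$\lambda\,\mathbb E_{Q_\beta}Z\le3L\beta^2+\ln2\le4L\beta^2=\lambda\Delta/2 .$$
Substituting in (7) gives $D(w)\ge\Delta\beta L/2$. ∎

## APPENDIX C
## PROOF OF LEMMA 2

Consider one round, and put $\rho(x)=\ell(p)-\ell(x)\in[-1,1]$. Since $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$, we have $e^{\eta_j\rho-\eta_j^2}\le1+\eta_j\rho$. Also $\Phi(\max\{0,v\})\le\Phi(v)$ for all real $v$. The updated state $y'$ therefore satisfies
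$$\Phi(y_j')\le\Phi(y_j)+\eta_j(e^{y_j}-1)\rho+\eta_j^2 .$$
Multiply by $\phi_j$, sum over $j\le J$, and integrate against $\pi$. The middle term vanishes by the choice of $p$, so
$$\Psi(y')\le\Psi(y)+\sum_{j\le J}\phi_j\eta_j^2\le\Psi(y)+\tfrac43\,4^{-J}.\tag{8}$$
Step 1 ensures $\Psi(y)\le1$, so $\Psi(y')\le4/3$ after every update. Using $e^v\le2\Phi(v)+2$, we obtain $\int e^{y_j'}d\pi\le5/\phi_j$. By (2), every $P\in\mathcal P_r$ satisfies
$$\mathbb E_P\,y_j'\le r+\ln(5/\phi_j)\le r+2+3(J-j).\tag{9}$$

Cut the $n$ rounds just before each clearing. By (8), successive clearings are more than $\frac34 4^J$ rounds apart. Hence there are at most $2+\frac43n4^{-J}$ pieces. At the end of a piece $I$, the update rule and the nonnegativity of the starting values give
$$y_j'(x)\ge\eta_j\sum_{t\in I}\rho_t(x)-\eta_j^2|I| .$$
By (9), the regret on $I$ is at most $\eta_j|I|+(r+2+3(J-j))/\eta_j$.

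We sum over the pieces and use $r+2+3(J-j)\le(r+2)4^{J-j}$. For every $j\le J$, the total regret is then at most
$$\Big(1+\tfrac43(r+2)\Big)\eta_jn+\frac{2\big(r+2+3(J-j)\big)}{\eta_j}\le2(r+3)\Big(\eta_jn+\frac{1+J-j}{\eta_j}\Big).$$

If $\eta>1$, the lemma follows because the regret is at most $n$. Otherwise take $j=\max\{1,\lceil\log_2(1/\eta)\rceil\}\le J$. Then $\eta/2\le\eta_j\le\eta$ and $J-j\le1+\log_2(\eta/\varepsilon)$, which gives the stated bound. ∎
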